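\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\TCI}{\mathit{TCI}}
\newcommand{\stmt}[1]{\medskip\noindent\textit{#1}.}

\title{\bf A Least Favorable Log-Concave Reference Distribution for the Cluster Index, up to a Universal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cluster significance tests often compare the variance explained by clustering the data with the variance explained by clustering a reference distribution that has the same covariance. We ask how much variance $k$ clusters can explain when the population is a single strongly unimodal (log-concave) distribution. For every dimension, covariance matrix and $k\ge2$, we determine the answer up to a universal constant. One distribution, with independent exponential principal components, attains it for all $k$ at once. For identity covariance and dimension at least $k$, the largest explained variance is $(\log k+\gamma-1+o(1))^2$ as $k\to\infty$, where $\gamma$ is Euler's constant. This follows from a sharp asymptotic bound on the maximum of jointly log-concave variables. We also show that a reference with the correct marginal distributions and covariance can understate the explained variance by a factor of order $\log k$, the largest order possible between log-concave distributions with the same covariance. All results concern the population cluster index. The upper bounds use Letwin's recent variance inequality for quadratic forms.
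\end{abstract}

\noindent{\it Keywords:} Cluster Index; Gap Statistic; K-Means; Least Favorable Distribution; Stochastic Localization; Strong Unimodality

\section{Introduction}

A clustering algorithm reduces the sum of squares of almost any data set, whether or not subgroups are present. To interpret the reduction, one must know how large it could be in a homogeneous population. The usual approach is to cluster simulated data from a reference distribution. Ideally this distribution is least favorable, meaning that no homogeneous population appears more clustered than it does.

\citet{TWH} studied this question with homogeneous populations modeled as log-concave. They showed that the uniform distribution is least favorable in one dimension, and that in higher dimensions a least favorable distribution would have to be supported on a line. Citing this obstacle, \citet{HB} built a reference from the data. They smooth each feature until it is unimodal and then restore the covariance matrix. Their Theorem 3 shows that for Gaussian data this reference recovers the correct two-cluster index,
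\begin{equation}\label{gauss}
1-\frac{2}{\pi}\,\frac{\lambda_1}{\lambda_1+\dots+\lambda_p},
\end{equation}
where $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of the covariance.

Preserving the covariance rules out the collapse onto a line, and so it reopens the question of a least favorable distribution. It also raises the question of how far (\ref{gauss}) extends: to what degree do the eigenvalues, or the eigenvalues and marginals together, determine the cluster index of a homogeneous population?

We answer both questions for log-concave populations, up to universal constants. We give a lower bound on the $k$-cluster index in terms of the eigenvalues, and a single reference distribution that matches it for every $k$. The Gaussian distribution is at the opposite extreme: up to a constant, it has the smallest explained variance in the class. The two extremes can differ by a factor of order $\log k$, and matching the marginals does not reduce this order. For identity covariance in dimension at least $k$, we also find the sharp leading constant and second-order term as $k\to\infty$.

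Section 2 defines the reference, states the theorems and relates them to earlier work. Section 3 evaluates the bounds in three examples, and Section 4 discusses their scope. Proofs are in the Appendix.

\section{Methods}
\subsection{The Cluster Index and the Exponential Reference}

Let $X\in\R^p$ have mean zero and positive definite covariance $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and orthonormal eigenvectors $v_1,\dots,v_p$. For $k\ge2$, the between-cluster and within-cluster sums of squares and the theoretical cluster index are
\[
B_k(X)=\sup_L\E\big|\E[X\mid L]\big|^2,\qquad
W_k(X)=\tr\Sigma-B_k(X),\qquad
\TCI_k(X)=\frac{W_k(X)}{\tr\Sigma}.
\]
The supremum is over labels $L=L(X)$ taking at most $k$ values. Thus $W_k$ is the optimal population $k$-means criterion, and $B_k$ is the variance explained. Small values of $\TCI_k$ are read as evidence of clustering.

Our null class $\LC(\Sigma)$ consists of all log-concave distributions with mean zero and covariance $\Sigma$. On the line, log-concavity is the strong unimodality of \citet{Ibr}, which Helgeson and Bair seek for their reference features in their Theorem 1. We do not use that theorem, since a unimodal kernel estimate need not be log-concave. Some condition beyond a unique point of highest density is needed, because a tall spike of negligible mass creates such a point without appreciably changing the cluster index.

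Let $\xi_1,\dots,\xi_p$ be independent exponential variables with mean one. We define the \emph{exponential reference} by
\[
X^*_\Sigma=\sum_{j=1}^p\sqrt{\lambda_j}\,(\xi_j-1)\,v_j .
\]
It belongs to $\LC(\Sigma)$ and does not depend on $k$. Our bounds involve two functions of the eigenvalues:
\[
\Phi_k(\Sigma)=\inf_{s>0}\Big\{s\log k+\sum_{j\le\min(p,\,k-1)}\lambda_je^{-s/\lambda_j}\Big\},
\qquad
\Lambda_k(\Sigma)=\sum_{j\le\min(p,\,\log_2k)}\lambda_j .
\]
Throughout, $c$ and $C$ are positive universal constants that may change from line to line, $\gamma$ is Euler's constant, and $H_k=1+\frac12+\dots+\frac1k=\log k+\gamma+o(1)$.

\subsection{Theoretical Properties}

Our main result identifies $\Phi_k$ as the order of the largest explained variance under the null hypothesis.

\stmt{Theorem 1} For every $p\ge1$, $k\ge2$ and positive definite $\Sigma$,
\[
\frac{1}{450}\,\Phi_k(\Sigma)\ \le\ B_k(X^*_\Sigma)\ \le\ \sup_{X\in\LC(\Sigma)}B_k(X)\ \le\ 53\,\Phi_k(\Sigma).
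\]
In particular, $\TCI_k(X)\ge1-53\,\Phi_k(\Sigma)/\tr\Sigma$ for every $X\in\LC(\Sigma)$.
\medskip

The cluster index is typically near one in high dimensions and near zero when $k$ is very large. A useful comparison must therefore control both the index and its distance from one. The exponential reference does both.

\stmt{Theorem 2} For every $p\ge1$, $k\ge2$, positive definite $\Sigma$ and $X\in\LC(\Sigma)$, the following hold.
\begin{enumerate}
\item[(a)] $\TCI_k(X)\ge c\,\TCI_k(X^*_\Sigma)$ and $1-\TCI_k(X)\le C\{1-\TCI_k(X^*_\Sigma)\}$.
\item[(b)] $\Lambda_k(\Sigma)/9\le B_k(X)\le C\Lambda_k(\Sigma)\log k$. If $X$ is Gaussian, or uniform on a box with edges parallel to $v_1,\dots,v_p$, then $B_k(X)\le4\Lambda_k(\Sigma)$.
\end{enumerate}

To obtain sharp constants we need a bound on maxima. Its upper half allows any correlation structure, including a singular one.

\stmt{Theorem 3} Let $\mathcal Y_k$ be the class of log-concave vectors $Y\in\R^k$, possibly supported on a subspace, with $\E Y_i=0$ and $\Var Y_i\le1$ for all $i$. Write $M=\max_iY_i$ and $M_+=\max(M,0)$. For every real $x$,
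\[
\lim_{k\to\infty}\ \inf_{Y\in\mathcal Y_k}P(M\le\log k-1+x)=\exp(-e^{-x}).
\]
Moreover, the suprema over $\mathcal Y_k$ of $\E M$ and of $(\E M_+^2)^{1/2}$ both equal $\log k+\gamma-1+o(1)$. Independent centered exponential variables attain all three limits.
\medskip

Joint log-concavity matters here. With centered exponential marginals and arbitrary dependence, the events $\{Y_i>\log k-1\}$ can be made disjoint, and then $\E M=\log k$.

\stmt{Theorem 4} There is a sequence $\epsilon_k\to0$, depending only on $k$, such that for every $p$, $\Sigma$ and $X\in\LC(\Sigma)$,
\[
\TCI_k(X)\ \ge\ 1-(\log k+\gamma-1+\epsilon_k)^2\,\frac{\lambda_1}{\lambda_1+\dots+\lambda_p}.
\]
If $p\ge k$, then $B_k(X^*_{I_p})\ge(H_k-1)^2$. Hence, as $k\to\infty$ and uniformly in $p\ge k$,
\[
\sup_{X\in\LC(I_p)}B_k(X)=(\log k+\gamma-1+o(1))^2 .
\]

We finally turn to references built feature by feature. When $\Sigma=I_p$, the population version of the reference of Helgeson and Bair with bandwidths $h=(h_1,\dots,h_p)$ is a vector $X^0_h$ with independent coordinates. Its $j$th coordinate is distributed as $(X_j+h_jZ)/(1+h_j^2)^{1/2}$, where $Z$ is an independent standard normal variable.

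\stmt{Theorem 5} Let $p\ge k\ge2$, with $p$ a power of two. There is an $X\in\LC(I_p)$ such that, for every $h\in[0,\infty)^p$,
\[
B_k(X)\ge(H_k-1)^2
\qquad\text{and}\qquad
B_k(X^0_h)\le\Big(\sqrt{2\log k}+\frac{\log k+2}{\sqrt p}\Big)^2 .
\]
Thus $B_k(X)/B_k(X^0_h)\ge(\frac12-o(1))\log k$ as $k\to\infty$.
\medskip

When $h=0$, the two vectors are log-concave and have identical marginals and covariance. Any rule that uses only the marginals and the covariance gives them the same reference. If that reference explains at least as much variance as $X$, it overstates the explained variance of $X^0_0$ by a factor of order $\log k$. By Theorem 2(b), no two members of $\LC(\Sigma)$ differ by a larger order.

\subsection{Existing Results}

Formula (\ref{gauss}) comes from work on the Gaussian test SigClust \citep{Liu,Huang}. The later version of the method of Helgeson and Bair uses a Gaussian copula and also estimates the number of clusters \citep{HVB}. The closest statistical result to ours is Theorem 1 of \citet{TWH}, which states that $\TCI_k\ge1/k^2$ for log-concave distributions on the line, with equality for the uniform distribution. We know of no earlier determination of the extremal order for a prescribed covariance and general $k$.

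In information theory, \citet{MK} compare the rate-distortion function of a log-concave source with the Gaussian one by means of entropy bounds. With the solution of the slicing problem \citep{KLslice}, this approach determines $W_k$ up to a constant, and we follow it for that part of Theorem 2(a). It does not determine the order of $B_k$ when $B_k$ is a small fraction of $\tr\Sigma$.

The upper bound in Theorem 1 uses the stochastic localization of \citet{Eldan}. \citet{EL} used that process to compare expected norms of isotropic log-concave and Gaussian vectors. With the inequality of \citet{Letwin}, which is closely related to the sharp thin-shell bound of Chen and Klartag, their comparison loses a factor $C\sqrt{\log p}$. For related recent work see the preprint \citet{RH}, and for suprema of unconditional log-concave processes see \citet{Bed}. Our Lemma 1 is in the spirit of Eldan and Lehec, and it borrows from \citet{Guan} the idea of following a function of the eigenvalues that changes with time. We claim no novelty for its isotropic case. What Theorem 1 requires is the bound that charges each eigenvalue its own cost $\lambda_je^{-s/\lambda_j}$, together with a matching partition.

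For Gaussian vectors, \citet{Mul} proves an exact stochastic comparison of maxima in which the regular simplex is extremal. Theorem 3 is an asymptotic comparison over all log-concave vectors. Its univariate ingredient, Lemma 2, is a bound of a type familiar in reliability theory \citep{BM}.

\section{Examples}

\subsection{Two Clusters}
The two cluster means lie on a line through the origin. Projecting onto this line and applying the univariate theorem of \citet{TWH} gives $B_2(X)\le\frac34\lambda_1$, with equality when the first principal component is uniform. In the worst case, therefore, the constant $2/\pi$ in (\ref{gauss}) becomes $3/4$. A change of order occurs only as $k$ grows.

\subsection{Equal Eigenvalues}
For $\Sigma=I_p$, put $m=\min(p,k-1)$. Then $\Phi_k=m$ if $m\le\log k$, and $\Phi_k=(\log k)\log(em/\log k)$ otherwise. Table 1 gives the resulting orders.

\begin{table}[ht]
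\centering
\caption{Explained variance $B_k$ for identity covariance, up to universal constants.}
\medskip
\begin{tabular}{lcc}
\hline\hline
Dimension & Gaussian or uniform box & Largest log-concave value\\
\hline
$p\le\log k$ & $p$ & $p$\\
$\log k<p<k$ & $\log k$ & $(\log k)\log(ep/\log k)$\\
$p\ge k$ & $\log k$ & $(\log k)^2$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Polynomially Decaying Eigenvalues}
Let $\lambda_j=j^{-a}$ with $a>0$, and let $r=\lfloor\log_2k\rfloor$. If $r\ge p$, then $\Phi_k\le\tr\Sigma=\Lambda_k$. Otherwise take $s=r^{-a}$. Both $s\log k$ and $\sum_{j>r}j^{-a}\exp\{-(j/r)^a\}$ are then at most $C_ar^{1-a}\le C_a\Lambda_k$, where $C_a$ depends only on $a$. For these spectra the Gaussian reference gives the correct order of $B_k$ for every log-concave population.

\section{Discussion}

Once the covariance is fixed, a log-concave reference exists that is least favorable up to a universal constant for every number of clusters. It is as easy to simulate as a Gaussian reference. Its apparent clusters come from its tails. Among many exponential components, almost every observation has a few that are unusually large, and the identity of those components can serve as a label. A rotation hides this structure from the marginals, which is the source of Theorem 5.

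The results have three limitations. They concern the optimal population criterion, and do not include the additional variance explained by overfitting a finite sample. They assume log-concavity, which excludes heavy-tailed unimodal populations. Finally, the constants in Theorem 1 are too far apart to supply a practical critical value, and the bound in Theorem 4 is asymptotic in $k$.

It remains open to find the exact extremum for each $k$. The uniform distribution on a regular simplex with $k$ vertices and identity covariance has $B_k\ge(H_k-1)^2(k+1)/(k-1)$, as one sees by assigning each point to its nearest vertex. This value is optimal for $k=2$ and agrees with Theorem 4 as $k\to\infty$. We do not know whether it is optimal for every $k$.

\bigskip
\begin{center}{\large\bf APPENDIX}\end{center}

We write $q=\log k$, and $\|\cdot\|_F$ for the Frobenius norm. A vector is isotropic if it has mean zero and identity covariance. Log-concavity is preserved by linear maps and by conditioning on a convex set of positive probability. We use the following known results.

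\begin{enumerate}
\item[(F1)] \citep[Theorem 1.2]{Letwin} If $Z$ is isotropic and log-concave and $D$ is symmetric, then $\Var(Z^TDZ)\le8\|D\|_F^2$.

Two consequences are $\E Z_i^4\le9$ and $\sum_{j,l}(\E Z_iZ_jZ_l)^2\le8$ for each $i$. For the second, take $D=\E[Z_iZZ^T]$ and note that $\|D\|_F^2=\Cov(Z_i,Z^TDZ)\le\sqrt8\|D\|_F$.

\item[(F2)] (Stochastic localization; see \citealp{KLsurvey}.) Let $X$ have a compactly supported log-concave density. Observe the process $tX$ plus an independent standard Brownian motion. The conditional distribution of $X$ at time $t$ is log-concave. Its mean $a_t$ and positive definite covariance $A_t$ satisfy $A_t\preceq I/t$ and
\[
da_t=A_t\,d\beta_t,\qquad dA_t=\sum_l\Gamma_{l,t}\,d\beta_{l,t}-A_t^2\,dt .
\]
Here $\beta$ is a standard Brownian motion, and $(\Gamma_{l,t})_{ij}$ is the conditional centered third moment with indices $i,j,l$.

\item[(F3)] (The slicing theorem of \citealp{KLslice}, in its standard form for densities.) An isotropic log-concave density on $\R^r$ is bounded by $C^r$.

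\item[(F4)] (Pierce's lemma; see \citealp[Section 6]{GL}.) For a real variable $Y$ with $\E Y^4\le9$ and every $n\ge1$, there are points $y_1,\dots,y_n$ with $\E\min_i(Y-y_i)^2\le C/n^2$.
\end{enumerate}

Call a vector $G$ $\sigma^2$-subgaussian if $\E e^{\langle u,G\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$. If $G$ has conditional mean $m$ on an event of probability $w$, Jensen's inequality with $u=m/\sigma^2$ gives $|m|^2\le2\sigma^2\log(1/w)$. A variable $L$ with at most $k$ values has entropy at most $q$, so
\begin{equation}\label{subg}
\E\big|\E[G\mid L]\big|^2\le2\sigma^2q .
\end{equation}

\subsection*{A1. Proof of Theorem 1}

\stmt{Lemma 1} Let $X\in\LC(\Sigma)$ and $s>0$. On an extension of the probability space, $X=G+R$, where $G$ is $25s$-subgaussian and
\[
\E|R|^2\le e\sum_{j=1}^p\lambda_je^{-s/\lambda_j}.
\]

\stmt{Proof} It suffices to construct a pair $(G,R)$ whose sum has the distribution of $X$, since the pair can then be drawn conditionally on its sum. We may also assume compact support. For the general case, condition $X$ on growing balls and recenter. The covariances converge, the pairs $(G,R)$ are tight, and both bounds pass to a subsequential weak limit by Fatou's lemma.

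For $b,x>0$ let $f_b(x)=xe^{-b/x}$. Then
\[
f_b'(x)=(1+b/x)e^{-b/x},\qquad x^2f_b''(x)=\frac{b^2}{x}e^{-b/x},\qquad \partial_bf_b(x)=-e^{-b/x}.
\]
The function $x^2f_b''(x)$ increases on $(0,b]$ to its maximum $b/e$. Its running maximum $\omega(x)=\sup_{y\le x}y^2f_b''(y)$ therefore satisfies
\begin{equation}\label{omega}
g(x):=x\,\omega(x)\le b^2e^{-b/x}+b f_b(x).
\end{equation}
The first term on the right suffices for $x\le b$, and the second for $x>b$.

Use the process in (F2), and let $\alpha_1,\dots,\alpha_p$ be the eigenvalues of $A_t$. In an eigenbasis, $(\Gamma_{l,t})_{ij}=(\alpha_i\alpha_j\alpha_l)^{1/2}T_{ijl}$, where $T$ is the third moment tensor of an isotropic log-concave vector. By It\^o's formula and the formula for the second derivative of a trace function, the drift of $\tr f_b(A_t)$ for fixed $b$ is
\begin{equation}\label{drift}
\frac12\sum_{i,j,l}T_{ijl}^2\,\alpha_l\left[\alpha_i\alpha_j\frac{f_b'(\alpha_i)-f_b'(\alpha_j)}{\alpha_i-\alpha_j}\right]-\sum_i\alpha_i^2f_b'(\alpha_i).
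\end{equation}
The quotient is read as $f_b''(\alpha_i)$ when $\alpha_i=\alpha_j$.

The bracket is the average of $x^2f_b''(x)$ between $\alpha_i$ and $\alpha_j$ with respect to the weight $x^{-2}dx$. It is thus at most $\omega(\max(\alpha_i,\alpha_j))$. After multiplication by $\alpha_l$ it is at most $g(\max(\alpha_i,\alpha_j,\alpha_l))\le g(\alpha_i)+g(\alpha_j)+g(\alpha_l)$. By the symmetry of $T$, (F1) and (\ref{omega}), the first term of (\ref{drift}) is at most
\begin{equation}\label{ito}
12\sum_ig(\alpha_i)\le12b^2\sum_ie^{-b/\alpha_i}+12b\,\tr f_b(A_t).
\end{equation}

Now let $b=b(t)=s/(1-12st)$ for $0\le t\le\tau=1/(24s)$, so that $b'=12b^2$ and $s\le b\le2s$. Put $F_t=b^{-1}\tr f_b(A_t)$. Differentiating $f_b$ in $b$ cancels the first term on the right of (\ref{ito}), and differentiating $b^{-1}$ cancels the second. The drift of $F_t$ is therefore at most $-b^{-1}\sum_i\alpha_i^2f_b'(\alpha_i)$. The martingale part has bounded coefficients, and $F_\tau\ge0$. Hence
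\[
\E\int_0^\tau\frac1b\sum_i\alpha_i^2f_b'(\alpha_i)\,dt\le F_0=\frac1s\sum_j\lambda_je^{-s/\lambda_j}.
\]
If $\alpha_i>2s$, then $f_b'(\alpha_i)/b\ge f_b'(b)/(2s)=1/(es)$. Let $Q_t$ project onto the eigenspaces of $A_t$ with eigenvalue above $2s$, and define
\[
R=\int_0^\tau A_tQ_t\,d\beta_t .
\]
The It\^o isometry gives the stated bound on $\E|R|^2$.

Since $\E|X-a_t|^2\le p/t$, we have $X=\int_0^\infty A_t\,d\beta_t$. Thus $G=X-R$ is a stochastic integral whose integrand has operator norm at most $2s$ before time $\tau$ and at most $1/t$ afterwards. The quadratic variation of $\langle u,G\rangle$ is at most $(4s^2\tau+1/\tau)|u|^2\le25s|u|^2$. The exponential supermartingale shows that $G$ is $25s$-subgaussian. \hfill$\square$

\stmt{Upper bound} Fix a label $L$ with at most $k$ values. The cluster means have weighted average zero, so their span has dimension at most $\min(p,k-1)$. Let $X'$ be the projection of $X$ onto this span. Then $\E[X'\mid L]=\E[X\mid L]$, and by interlacing the $j$th eigenvalue of $\Cov X'$ is at most $\lambda_j$.

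Apply Lemma 1 to $X'$, and put $\Psi=\sum_{j\le\min(p,k-1)}f_s(\lambda_j)$. Since $f_s$ is increasing, (\ref{subg}) and the triangle inequality give
\[
\E\big|\E[X\mid L]\big|^2\le\big(\sqrt{50sq}+\sqrt{e\Psi}\big)^2\le(50+e)(sq+\Psi).
\]
Taking the infimum over $s$ gives $B_k(X)\le53\Phi_k$.

\stmt{Lower bound} Write $B=B_k(X^*_\Sigma)$. If $q<10$, the choice $s=\lambda_1q$ gives $\Phi_k\le101\lambda_1$. Splitting $\xi_1$ at its median gives $B\ge\lambda_1(\log2)^2$, which suffices. Assume from now on that $q\ge10$.

We first show that, for any index set $J$ and thresholds $t_j$, $j\in J$,
\begin{equation}\label{code}
1\le t_j\le\frac q5\ \text{ and }\ \sum_{j\in J}t_je^{-t_j}\le\frac q5
\qquad\text{imply}\qquad
B\ge\frac12\sum_{j\in J}\lambda_jt_j^2e^{-t_j}.
\end{equation}
Let $S=\{j\in J:\xi_j>t_j\}$. Set $L=S$ if $\sum_{j\in S}t_j\le3q/5$, and $L=\emptyset$ otherwise. The number of possible labels is at most
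\[
\sum_{S'\subseteq J}\exp\Big(\frac{3q}5-\sum_{j\in S'}t_j\Big)=e^{3q/5}\prod_{j\in J}(1+e^{-t_j})\le e^{4q/5}\le k .
\]
The sum $\sum_{l\in S\setminus\{j\}}t_l$ is independent of $\xi_j$ and has mean at most $q/5$. It is at most $2q/5$ with probability at least $1/2$, so $P(j\in L)\ge e^{-t_j}/2$. On the event $j\in L$, the memoryless property gives $\E[\xi_j-1\mid L]=t_j$. This proves (\ref{code}).

For $s>0$ take $t_j=1+s/\lambda_j$, and let
\[
J(s)=\{j\le\min(p,k-1):t_j\le q/5\},\qquad \kappa(s)=\sum_{j\in J(s)}t_je^{-t_j}.
\]
The function $\kappa$ is nonincreasing and vanishes for large $s$. Let $s_*=\inf\{s>0:\kappa(s)\le q/5\}$.

If $s_*>0$, then $\kappa(s_*/2)>q/5$. Each term of this sum is at most $1\le q/10$, so some subset of the terms has sum in $[q/10,q/5]$. Applying (\ref{code}) to that subset and using $\lambda_jt_j\ge s_*/2$, we obtain $s_*q\le40B$. This also holds if $s_*=0$.

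For $s>s_*$, (\ref{code}) applies to all of $J(s)$ and gives $\sum_{j\in J(s)}\lambda_je^{-s/\lambda_j}\le2eB$. Every other $j\le\min(p,k-1)$ has $s/\lambda_j>q/5-1\ge q/10\ge1$, and hence $\lambda_je^{-10s/\lambda_j}\le s/k$. Evaluating the expression that defines $\Phi_k$ at $10s$ gives
\[
\Phi_k\le10sq+2eB+s\le11sq+2eB .
\]
Letting $s\downarrow s_*$ gives $\Phi_k\le(440+2e)B\le450B$. \hfill$\square$

\subsection*{A2. Proof of Theorem 2}

Work in principal coordinates, so that $\Var X_j=\lambda_j$.

(a) The second inequality follows from Theorem 1. For the first, define $\theta\in(0,\lambda_1)$ by $\prod_j\max(1,\lambda_j/\theta)=k^2$. Let $a_j=\min(\lambda_j,\theta)$, and let $m$ be the number of eigenvalues above $\theta$. It suffices to show that every $X\in\LC(\Sigma)$ satisfies
\[
c\sum_ja_j\le W_k(X)\le C\sum_ja_j .
\]

For the upper bound, quantize each coordinate $j\le m$ with $\lfloor(\lambda_j/\theta)^{1/2}\rfloor$ points, and replace the other coordinates by zero. This uses at most $k$ points in all. By (F4), coordinate $j$ contributes at most $Ca_j$.

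For the lower bound, fix $L$ and put $d_j=\E\Var(X_j\mid L)$. By (F3), the differential entropy of $(X_1,\dots,X_r)$ is at least $\frac12\sum_{j\le r}\log\lambda_j-r\log C$. Conditioning on $L$ lowers it by at most $q$. By the maximum entropy property of the Gaussian distribution, the conditional entropy is at most $\frac12\sum_{j\le r}\log(2\pi ed_j)$. Thus there is a universal $c_0>0$ such that, for $m\le r\le p$,
\[
\prod_{j\le r}d_j\ge c_0^rk^{-2}\prod_{j\le r}\lambda_j=\prod_{j\le r}(c_0a_j).
\]
The sums $S_r=\sum_{j\le r}\log\{d_j/(c_0a_j)\}$ are therefore nonnegative for $r\ge m$. With $a_{p+1}=0$, the differences $a_r-a_{r+1}$ are nonnegative and vanish for $r<m$. Using $x-1\ge\log x$ and summing by parts,
\[
\sum_j(d_j-c_0a_j)\ge c_0\sum_ja_j\log\frac{d_j}{c_0a_j}=c_0\sum_r(a_r-a_{r+1})S_r\ge0 .
\]

(b) Let $r=\lfloor\log_2k\rfloor$, so that $q\le3r/2$. Let $L$ record the signs of the first $\min(p,r)$ coordinates. For each of these coordinates, the Cauchy--Schwarz and H\"older inequalities give
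\[
\E(\E[X_j\mid L])^2\ge(\E|X_j|)^2\ge\lambda_j^3/\E X_j^4\ge\lambda_j/9 .
\]
Hence $B_k(X)\ge\Lambda_k/9$.

If $r\ge p$, both upper bounds follow from $B_k\le\tr\Sigma=\Lambda_k$. Otherwise $\lambda_{r+1}\le\Lambda_k/r$, and the choice $s=\lambda_{r+1}q$ gives
\[
\Phi_k\le\lambda_{r+1}q^2+\Lambda_k+\lambda_{r+1}\le(3q/2+2)\Lambda_k .
\]
Theorem 1 now gives the general upper bound. For the Gaussian and box distributions, $(X_{r+1},\dots,X_p)$ is $\lambda_{r+1}$-subgaussian; for the box this follows from $\sinh(x)/x\le e^{x^2/6}$. By (\ref{subg}), $B_k\le\Lambda_k+2\lambda_{r+1}q\le4\Lambda_k$. \hfill$\square$

\subsection*{A3. Proof of Theorem 3}

\stmt{Lemma 2} Uniformly over real log-concave variables $Y$ with mean zero and variance at most one, $P(Y>t)\le(1+o(1))e^{-t-1}$ as $t\to\infty$. In particular, $P(Y>t)\le Ce^{-t}$ for all real $t$.

\stmt{Proof} Assume that $Y$ is not constant. Its survival function is log-concave, so $Y$ is distributed as $\psi(\xi)$, with $\xi$ standard exponential and $\psi$ increasing and concave. There is then a measure $\nu$ on $(0,\infty]$ such that $\psi(x)-\psi(y)=\int\{\min(x,a)-\min(y,a)\}\,\nu(da)$. For $T>0$, Fubini's theorem gives
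\begin{align*}
\psi(T)=\psi(T)-\E\psi(\xi)&=\int\{\min(T,a)-1+e^{-a}\}\,\nu(da),\\
1\ge\Cov(\psi(\xi),\xi)&=\int\{1-(1+a)e^{-a}\}\,\nu(da).
\end{align*}
Let $\rho(a)=(a-1+e^{-a})/\{1-(1+a)e^{-a}\}$. Its numerator and denominator vanish at zero, and the ratio of their derivatives is the increasing function $(e^a-1)/a$. So $\rho$ is increasing.

It follows that the first integrand is at most $\rho(T)$ times the second for $a\le T$. The same holds for $a>T$, where the first integrand decreases and the second increases. Therefore $\psi(T)\le\rho(T)$ and $P(Y>\rho(T))\le e^{-T}$. Since $\rho(T)=T-1+o(1)$, the lemma follows. \hfill$\square$
\medskip

Let $Y\in\mathcal Y_k$. Write $Y_i=\langle X,u_i\rangle$, where $X$ is isotropic and log-concave and $|u_i|\le1$. All estimates below are uniform in $Y$ and hold for sufficiently large $k$. We will impose the constraints on the $Y_i$ one at a time. The first two steps remove directions shared by many of the $u_i$, so that the earlier constraints have little effect on the next.

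\stmt{Step 1: Discarding indices with a large shared component} Let $\Pi$ project onto the eigenspaces of $k^{-1}\sum_iu_iu_i^T$ with eigenvalue above $q^{-3}$. Its rank is at most $q^3$. Put $\delta_i=|\Pi u_i|$.

Apply Lemma 1 to $\Pi X$, on the range of $\Pi$, with $s=3\log q$. Then $\E|R|^2\le e$, so $|R|\le\sqrt q$ with probability $1-o(1)$. By the subgaussian tail bound, $\langle G,\Pi u_i\rangle\le\delta_i\sqrt{100sq}$ for all $i$, except with probability at most $1/k$. By Lemma 2,
\[
\langle X,(I-\Pi)u_i\rangle\le(1-\delta_i^2)^{1/2}(q+\log q)\quad\text{for all }i,
\]
except with probability at most $C/q$. Hence, with probability $1-o(1)$,
\[
Y_i\le q+\log q+\delta_iq^{0.55}-\delta_i^2q/2\quad\text{for all }i .
\]
If $\delta_i>q^{-0.4}$, the right side is at most $q+\log q-q^{0.2}/4<q-1+x$. We may therefore restrict attention to $J=\{i:\delta_i\le q^{-0.4}\}$.

\stmt{Step 2: Removing the leading shared directions} The matrix $k^{-1}\sum_{i\in J}(\Pi u_i)(\Pi u_i)^T$ has trace at most $q^{-0.8}$. Let $\Pi_0$ project onto its eigenspaces with eigenvalue above $q^{-1.5}$. The range of $\Pi_0$ lies in that of $\Pi$ and has dimension at most $q^{0.7}$. Thus
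\begin{equation}\label{small}
\E\max_{i\in J}\langle X,\Pi_0u_i\rangle^2\le q^{-0.8}\,\E|\Pi_0X|^2\le q^{-0.1}.
\end{equation}
For $i\in J$ write $w_i=(I-\Pi_0)u_i=y_i+z_i$, where $y_i=(\Pi-\Pi_0)u_i$ and $z_i=(I-\Pi)u_i$. By construction,
\begin{equation}\label{spread}
|y_i|^2\le q^{-0.8},\qquad \frac1k\sum_{i\in J}y_iy_i^T\preceq q^{-1.5}I,\qquad \frac1k\sum_{i\in J}z_iz_i^T\preceq q^{-3}I .
\end{equation}

\stmt{Step 3: The effect of conditioning} Fix $x'<x$, and put $t=q-1+x'$ and $\eta=\frac12\exp(-e^{-x'})$. Let $K$ be any convex set with $P(X\in K)\ge\eta$. Define
\[
m=\E[X\mid X\in K],\qquad D=\E[XX^T\mid X\in K]-I .
\]
A variable $V$ with mean zero satisfies $\E[V\mid X\in K]^2\le\Var(V)/\eta$. Apply this to $\langle m,X\rangle$ and, using (F1), to $X^TDX-\tr D$. We obtain $|m|^2\le1/\eta$ and $\|D\|_F^2\le8/\eta$.

Since $w_i^TDw_i=y_i^TDy_i+(2y_i+z_i)^TDz_i$ and $|2y_i+z_i|\le2$, we have $(w_i^TDw_i)^2\le2|y_i|^2|Dy_i|^2+8|Dz_i|^2$. By (\ref{spread}),
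\[
\frac1k\sum_{i\in J}\langle m,w_i\rangle^2\le\frac{4q^{-1.5}}{\eta},\qquad
\frac1k\sum_{i\in J}(w_i^TDw_i)^2\le\frac{80q^{-2.3}}{\eta}.
\]
Call $i\in J$ good for $K$ if $|\langle m,w_i\rangle|\le q^{-0.5}$ and $|w_i^TDw_i|\le q^{-1.1}$. By Markov's inequality, at most $N=84kq^{-0.1}/\eta$ indices in $J$ are not good.

For a good index, the conditional distribution of $\langle X,w_i\rangle$ is log-concave, with mean at most $q^{-0.5}$ and variance at most $1+q^{-1.1}$. Also $(t-q^{-0.5})(1+q^{-1.1})^{-1/2}=t-o(1)$. Lemma 2 gives
\[
P(\langle X,w_i\rangle>t\mid X\in K)\le\pi_k,\qquad\pi_k=(1+o(1))e^{-x'}/k,
\]
where $\pi_k$ does not depend on $K$ or $i$.

\stmt{Step 4: Imposing the constraints} Start with $K$ equal to the whole space. While more than $N$ indices of $J$ are unused, choose an unused index $i$ that is good for the current $K$, and intersect $K$ with $\{v:\langle v,w_i\rangle\le t\}$. By induction, after $r\le k$ steps we have $P(X\in K)\ge(1-\pi_k)^r\ge\eta$, so Step 3 continues to apply.

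At the end at most $N$ indices remain. By Lemma 2, the probability that any of them has $\langle X,w_i\rangle>t$ is at most $CNe^{-t}=o(1)$. Thus
\[
P(\langle X,w_i\rangle\le t\text{ for all }i\in J)\ge\exp(-e^{-x'})-o(1).
\]
Combine this with Step 1 and (\ref{small}), and then let $x'\uparrow x$. We conclude that
\begin{equation}\label{gumbel}
\liminf_{k\to\infty}\ \inf_{Y\in\mathcal Y_k}P(M\le q-1+x)\ge\exp(-e^{-x}).
\end{equation}

\stmt{Step 5: Moments and sharpness} Fix $a>0$ and let $V_a=\max(M-q+1,-a)$. Lemma 2 and a union bound give $P(V_a>x)\le Ce^{-x}$ for $x\ge0$, so $\E V_a^2\le a^2+C$. The same bound allows us to integrate (\ref{gumbel}), which gives $\E V_a\le\E\max(\zeta,-a)+o(1)$ for a standard Gumbel variable $\zeta$. For large $k$ we have $M_+\le q-1+V_a$, and hence
\[
(\E M_+^2)^{1/2}\le\{(q-1+\E V_a)^2+\Var V_a\}^{1/2}\le q-1+\E\max(\zeta,-a)+o(1).
\]
As $a\to\infty$, the last expectation tends to $\E\zeta=\gamma$. Therefore $\E M\le(\E M_+^2)^{1/2}\le q+\gamma-1+o(1)$, uniformly over $\mathcal Y_k$.

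For $Y_i=\xi_i-1$ we have $P(M\le q-1+x)=(1-e^{-x}/k)^k$ for large $k$, and $\E M=H_k-1$. This gives equality in all three limits. \hfill$\square$

\subsection*{A4. Proof of Theorem 4}

Fix a label $L\in\{1,\dots,k\}$ with cluster means $m_i$. Put $Y_i=\langle X,m_i\rangle/(\sqrt{\lambda_1}\,|m_i|)$, with $Y_i=0$ if $m_i=0$ or the cluster has probability zero. Then $Y\in\mathcal Y_k$, and
\[
|m_i|=\sqrt{\lambda_1}\,\E[Y_i\mid L=i]\le\sqrt{\lambda_1}\,\E[M_+\mid L=i].
\]
By Jensen's inequality, $\E|\E[X\mid L]|^2\le\lambda_1\E M_+^2$. Theorem 3 gives the first claim.

For $\Sigma=I_p$ and $p\ge k$, let $L$ be the index of the largest of $\xi_1,\dots,\xi_k$. By symmetry, $\E[\xi_i-1\mid L=i]=H_k-1$. Every cluster mean of $X^*_{I_p}$ therefore has length at least $H_k-1$. \hfill$\square$

\subsection*{A5. Proof of Theorem 5}

Since $p$ is a power of two, there is an orthogonal matrix $U$ with all entries $\pm p^{-1/2}$. Let $X=U(\xi_1-1,\dots,\xi_p-1)^T$. Rotations preserve $B_k$, so $B_k(X)\ge(H_k-1)^2$ by Theorem 4.

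For $|v|<1$ we have $\log\E e^{v(\xi_1-1)}=\sum_{r\ge2}v^r/r\le v^2/\{2(1-|v|)\}$. Each feature therefore satisfies
\[
\log\E e^{vX_j}\le\frac{v^2}{2(1-|v|/\sqrt p)},\qquad|v|<\sqrt p .
\]
The same bound holds for $(X_j+h_jZ)/(1+h_j^2)^{1/2}$. By independence, it also holds for $\langle X^0_h,u\rangle$ whenever $|u|=1$.

Suppose that a cluster of $X^0_h$ has probability $e^{-\ell}<1$ and mean $m$. Jensen's inequality gives
\[
|m|\le\frac{\ell}{v}+\frac{v}{2(1-v/\sqrt p)},\qquad0<v<\sqrt p .
\]
The choice $v=\sqrt{2\ell}/(1+\sqrt{2\ell/p})$ yields $|m|\le\sqrt{2\ell}+\ell/\sqrt p$, and this also holds when $\ell=0$.

Now regard $\ell$ as a function of the random label. With at most $k$ clusters, $\E\ell\le q$ and $P(\ell>q+x)\le e^{-x}$ for $x\ge0$. Hence $(\E\ell^2)^{1/2}\le q+\sqrt2$. The triangle inequality in $L^2$ gives $B_k(X^0_h)^{1/2}\le\sqrt{2q}+(q+2)/\sqrt p$. \hfill$\square$

\end{document}
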